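# On the Limit Points of Trust-Region-Based Algorithms for Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Vicente proved that a general composite-step trust-region algorithm has at least one limit point satisfying the second-order necessary optimality conditions. They assumed Lipschitz second derivatives and two conditions that tie the quasi-normal step and the multiplier update to the trust radius.

We study the same algorithm, whose penalty parameter may grow without bound. We assume regular constraints, twice continuously differentiable data, iterates in a compact set, and asymptotically correct Hessians and multipliers. In this setting the three hypotheses above are unnecessary. Every limit point is stationary, and every connected component of the set of limit points contains a second-order point. If the data are analytic or semialgebraic, or if there are at most two degrees of freedom, then every limit point is a second-order point.

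The last conclusion fails for general smooth data. We construct a $C^\infty$ problem with three degrees of freedom and a run that satisfies all the hypotheses of Dennis and Vicente, solves the tangential subproblems exactly, and has a strict saddle among its limit points.

**Key words.** Equality-constrained optimization, trust regions, SQP methods, second-order necessary optimality conditions, unbounded penalty parameter, Kurdyka–Łojasiewicz inequality

**AMS subject classification.** 49M37, 90C30, 90C55

## 1. Introduction.

The limiting behavior of trust-region methods is well understood when there are no constraints. Powell [20] showed that a subsequence of the gradients tends to zero, and Thomas [22] extended this to the whole sequence. Moré and Sorensen [18] obtained a limit point with a positive semidefinite Hessian. With suitable rules for the radius, every limit point has that property (Conn, Gould, and Toint [6, Chapter 6]).

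Less is known for the equality-constrained problem

$$\text{minimize } f(x)\quad\text{subject to}\quad C(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$. Dennis, El-Alem, and Maciel [7] introduced a general algorithm for (1.1). Its step is the sum of a quasi-normal component $s_k^{\mathsf n}$ and a tangential component $s_k^{\mathsf t}$. It uses an augmented Lagrangian merit function, the penalty update of El-Alem [11], and no second-order correction.

For this algorithm Dennis and Vicente [9, Theorems 3.1 and 3.2] proved

$$\liminf_{k\to\infty}\big(\|W_k^T\nabla_x\ell_k\|+\|C_k\|+\gamma_k\big)=0, \tag{1.2}$$

and deduced that some limit point satisfies the second-order necessary conditions. Here $\ell$ is the Lagrangian, $W_k$ is a basis of the null space of the constraint Jacobian, and $\gamma_k$ is the multiplier of the tangential trust-region subproblem. They assumed a Jacobian of full rank, exact and Lipschitz continuous Hessians, and

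$$\nabla_x\ell_k^Ts_k^{\mathsf n}\le \kappa\,\delta_k\|C_k\|,\qquad \|\Delta\lambda_k\|\le\kappa\,\delta_k, \tag{1.3}$$

where $\delta_k$ is the trust radius and $\Delta\lambda_k$ is the change in the multipliers.

Other second-order theories use more specific steps and multipliers, or different algorithms. El-Alem [12] and Coleman and Yuan [5] use normal steps and least-squares multipliers. Dennis, Heinkenschloss, and Vicente [8] use the structure of optimal control problems. Byrd, Schnabel, and Shultz [4] use a nonsmooth merit function with second-order corrections; see also [6, Chapter 15].

More recent work gives complexity bounds under Lipschitz or stronger smoothness assumptions. The methods of Fang, Lavaei, and Na [13] and Dimou and O'Neill [10] use corrections and exact or nearly exact least-squares multipliers. Goyens, Eftekhari, and Boumal [14] minimize Fletcher's penalty function. Augmented Lagrangian methods allow weaker constraint qualifications, but solve a nonlinear subproblem to second-order accuracy at each outer iteration (He, Lu, and Pong [15]; Andreani, Haeser, da Rosa, and Silveira [2]).

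To our knowledge, these works do not decide whether (1.3) is needed in [9], or whether the other limit points of that algorithm are second-order points. We answer both questions without changing the algorithm.

* Under the general assumptions of Section 2, the factor $\kappa\delta_k$ in (1.3) can be replaced by $o(1)$, and the Hessians need be neither exact nor Lipschitz. Then (1.2) still holds, and its first two terms tend to zero along the whole sequence (Theorem 3.1).
* Suppose that the iterates stay in a compact set and the multipliers are asymptotically correct. Then nothing needs to be assumed in place of (1.3), and every connected component of the limit set contains a second-order point. All limit points are second-order points for analytic or semialgebraic data, and for problems with at most two degrees of freedom (Theorem 3.2).
* With $C^\infty$ data and three degrees of freedom, a strict saddle can be a limit point under all the hypotheses of [9] (Theorem 4.1).

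These results are asymptotic, and they retain a regularity assumption on the constraints. We do not give complexity bounds.

The main difficulty is that the penalty parameter $\rho_k$ may tend to infinity. The error in the model of the penalty term is bounded in [9] using a term $\rho_k\|s_k\|^3$. We use $\rho_k\|s_k\|^4$ instead. This shows that near a strict saddle the radius stays above a multiple of $\rho_k^{-1/2}$, which is enough to prevent further penalty increases there. The same bound controls the infeasibility terms in a Łojasiewicz capture argument of the kind used by Absil, Mahony, and Andrews [1].

Our notation is as follows. We write $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. The columns of $\nabla C(x)$ are the constraint gradients, and $\nabla C(x)^\dagger$ is its pseudoinverse. The orthogonal projector onto $\mathcal N(\nabla C(x)^T)$ is $P(x)$, and $g(x)=P(x)\nabla f(x)$. Norms are Euclidean, and a subscript $k$ means evaluation at $(x_k,\lambda_k)$.

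A point is *stationary* if $C(x)=0$ and $g(x)=0$. It is a *second-order point* if, in addition, there is $\lambda$ such that $\nabla_x\ell(x,\lambda)=0$ and $\nabla^2_{xx}\ell(x,\lambda)$ is positive semidefinite on $\mathcal N(\nabla C(x)^T)$. Any other stationary point is a *strict saddle*. The dimension of this null space is the number of degrees of freedom.

Section 2 states the algorithm and the assumptions. Section 3 contains the convergence theory, Section 4 the examples, and Section 5 some closing remarks.

## 2. Algorithm and general assumptions.

We describe the algorithm of [9] through the inequalities that its steps satisfy. This slightly enlarges the class of methods covered.

### 2.1. Decomposition of the step.

Let $H_k$ be symmetric, and define

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks,\qquad \tau_k=\max\{0,-\lambda_{\min}(P_kH_kP_k)\}.$$

The step is $s_k=s_k^{\mathsf n}+s_k^{\mathsf t}$, with $\nabla C_k^Ts_k^{\mathsf t}=0$. Put

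$$\widehat C_k=C_k+\nabla C_k^Ts_k,\qquad D_k=\|C_k\|^2-\|\widehat C_k\|^2,\qquad T_k=q_k(s_k^{\mathsf n})-q_k(s_k).$$

For fixed positive constants $\kappa_0,\dots,\kappa_4$ we require

$$\|s_k\|\le\kappa_0\delta_k,\qquad \|s_k^{\mathsf n}\|\le\kappa_1\|C_k\|, \tag{2.1}$$

$$D_k\ge\kappa_2\|C_k\|\min\{\|C_k\|,\delta_k\}, \tag{2.2}$$

$$T_k\ge\kappa_3\max\big\{\hat g_k\min\{\hat g_k,\delta_k\},\ \tau_k\delta_k^2\big\}, \tag{2.3}$$

where $\hat g_k=\max\{0,\|g_k\|-\kappa_4\|C_k\|\}$.

The steps of [9] satisfy (2.1) and (2.2) by [9, (2.2), (2.7), and Lemma 3.1]. Their tangential component attains a fraction of the optimal decrease over a null-space ball of radius at least $(1-r)\delta_k$, for a fixed $r\in(0,1)$. Comparison with the Cauchy point along $-P_k\nabla q_k(s_k^{\mathsf n})$, and with a suitably signed eigenvector, gives (2.3) for $\kappa_4\ge\kappa_1\sup_k\|H_k\|$. The tangential component is omitted in [9] only when $g_k=0$ and $\tau_k=0$, and then (2.3) is trivial.

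### 2.2. General trust-region algorithm.

The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Given a trial multiplier $\lambda_k^+=\lambda_k+\Delta\lambda_k$, set

$$N_k=q_k(s_k^{\mathsf n})-q_k(0)+\Delta\lambda_k^T\widehat C_k.$$

The actual and predicted decreases of [7, 9] are

$$ared_k=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k^+;\rho_k),\qquad pred_k=T_k-N_k+\rho_kD_k.$$

**Algorithm 2.1.**

1. Choose $x_0,\lambda_0,H_0$, and parameters $\rho_{-1}\ge1$, $\bar\rho>0$, $0<\delta_{min}\le\delta_0\le\delta_{max}$, and $\alpha_1,\eta_1\in(0,1)$ with $\alpha_1\kappa_0<1$.
2. For $k=0,1,2,\dots$:
   * **2.1** Stop if $\|C_k\|+\|g_k\|+\tau_k=0$.
   * **2.2** Compute $s_k$ satisfying (2.1)–(2.3), and compute $\lambda_k^+$.
   * **2.3** If $N_k-T_k\le\frac12\rho_{k-1}D_k$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=2(N_k-T_k)/D_k+\bar\rho$.
   * **2.4** If $ared_k<\eta_1pred_k$, reject the step. Keep $x_k,\lambda_k,H_k$, and set $\delta_{k+1}=\alpha_1\|s_k\|$.
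   * **2.5** Otherwise accept it. Set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k^+$. Choose $H_{k+1}$ and $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\delta_{max}]$.

The inequality $\alpha_1\kappa_0<1$ makes repeated rejections drive the radius to zero, a property also used in [9, Lemma 3.9]. If $C_k=0$, then $N_k=D_k=0$ and the penalty parameter is unchanged. In all cases Step 2.3 gives

$$\rho_k\ge\rho_{k-1}\ge1,\qquad pred_k\ge\tfrac12\rho_kD_k. \tag{2.4}$$

Also $pred_k>0$ unless the algorithm stops. We consider only runs that do not stop, and denote by $\mathcal S$ the set of iterations whose step is accepted.

Let $\Omega$ be an open set containing all the segments $[x_k,x_k+s_k]$.

**General assumptions**

* **A.1** $f$ and $C$ are of class $C^2$ in $\Omega$.
* **A.2** $\nabla C(x)^\dagger$ is bounded in $\Omega$, and $\|\nabla C(x)C(x)\|\ge\sigma\|C(x)\|$ there for some $\sigma>0$.
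* **A.3** $f$, $C$, and their first and second derivatives are bounded in $\Omega$.
* **A.4** $\{H_k\}$, $\{\lambda_k\}$, and $\{\lambda_k^+\}$ are bounded.
* **A.5** $H_k-\nabla^2_{xx}\ell_k\to0$. Either the second derivatives of $f$ and $C$ are uniformly continuous in $\Omega$, or the iterates lie in a compact subset of $\Omega$.

Assumption A.2 follows from the uniform full-rank assumption of [9], and it also admits redundant constraints. Its second part serves only to make (2.2) attainable by a Cauchy step.

Below, $K$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line.

**Lemma 2.1.** *Under A.1–A.3, the maps $P$ and $g$ are locally Lipschitz in $\Omega$, the rank of $\nabla C$ is locally constant, and $\|g(x_k+s_k)-g_k\|\le K\|s_k\|$.*

*Proof.* Let $Q=I-P=\nabla C\,\nabla C^\dagger$. Then

$$P(x)-P(y)=P(x)Q(y)-Q(x)P(y),$$

$$P(x)Q(y)=P(x)\big(\nabla C(y)-\nabla C(x)\big)\nabla C(y)^\dagger.$$

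Apply the second identity also to the transpose of $Q(x)P(y)$. This gives $\|P(x)-P(y)\|\le K\|\nabla C(x)-\nabla C(y)\|$, and the Lipschitz estimates follow from A.3. The rank is the trace of $Q$, so it is continuous. □

### 2.3. Conditions on the multipliers.

Define

$$\xi_k=\|\Delta\lambda_k\|+\frac{\max\{0,\nabla_x\ell_k^Ts_k^{\mathsf n}\}}{\|C_k\|},$$

where the quotient is zero if $C_k=0$. Condition (1.3) says that $\xi_k=\mathcal O(\delta_k)$. We use only the following:

$$\xi_k\to0\ \text{ along every subsequence on which }\ \delta_k+\|C_k\|+\|g_k\|\to0. \tag{2.5}$$

This condition is automatic when the multipliers are asymptotically correct in the following sense.

* **A.6** The iterates lie in a compact subset of $\Omega$. There is a continuous map $\lambda:\Omega\to\mathbb R^m$ such that $\nabla_x\ell(x,\lambda(x))=0$ at every stationary point, and
$$\lambda_k-\lambda(x_k)\to0,\qquad\lambda_k^+-\lambda(x_k+s_k)\to0.$$

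**Lemma 2.2.** *Under the general assumptions, each of (1.3) and A.6 implies (2.5).*

*Proof.* The claim for (1.3) is immediate. Assume A.6 and take a subsequence as in (2.5). By compactness, it suffices to treat the case in which it converges to some $x_*\in\Omega$. This point is stationary, and both $\lambda_k$ and $\lambda_k^+$ tend to $\lambda(x_*)$ along the subsequence. Hence $\xi_k\le\|\Delta\lambda_k\|+\kappa_1\|\nabla_x\ell_k\|\to0$. □

## 3. Global convergence.

In Lemmas 3.1–3.6 we assume A.1–A.5 and (2.5). Define

$$\omega_k=\xi_k+\|C_k\|+\max_{0\le t\le1}\|\nabla^2_{xx}\ell(x_k+ts_k,\lambda_k)-H_k\|.$$

This sequence has an upper bound $\bar\omega$. By A.5 and (2.5),

$$\omega_k\to0\ \text{ along every subsequence on which }\ \delta_k+\|C_k\|+\|g_k\|\to0. \tag{3.1}$$

Since $\|\widehat C_k\|\le\|C_k\|$, condition (2.1) gives a constant $\kappa_5$ such that

$$N_k\le\xi_k\|C_k\|+\tfrac12\kappa_1^2\|H_k\|\|C_k\|^2\le\kappa_5\omega_k\|C_k\|. \tag{3.2}$$

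We first examine rejected steps.

**Lemma 3.1.** *There are positive constants $K,\kappa_6,\kappa_7$ such that, for all $k$,*

$$\|C_k\|\le K\delta_k,\qquad D_k\ge\kappa_6\|C_k\|^2,\qquad pred_k\ge\tfrac12\kappa_6\rho_k\|C_k\|^2. \tag{3.3}$$

*If $s_k$ is rejected, then*

$$pred_k\le\kappa_7\big(\omega_k+\rho_k\|s_k\|^2\big)\|s_k\|^2. \tag{3.4}$$

*Proof.* Let $y_k=C(x_k+s_k)-\widehat C_k$, so that $\|y_k\|\le K\|s_k\|^2$. By the definitions,

$$pred_k-ared_k=\ell(x_k+s_k,\lambda_k)-q_k(s_k)+\Delta\lambda_k^Ty_k+\rho_k\big(2\widehat C_k^Ty_k+\|y_k\|^2\big).$$

For a rejected step, Taylor's theorem therefore gives

$$(1-\eta_1)pred_k\le K\big(\omega_k\|s_k\|^2+\rho_k\|C_k\|\|s_k\|^2+\rho_k\|s_k\|^4\big). \tag{3.5}$$

In particular $s_k\ne0$. The right side is at most $K\rho_k\|s_k\|^2$, because $\omega_k$, $C_k$, and $s_k$ are bounded and $\rho_k\ge1$. Combining this with (2.1), (2.2), and (2.4), we obtain

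$$\|C_k\|\min\{\|C_k\|,\|s_k\|/\kappa_0\}\le K\|s_k\|^2.$$

Thus $\|C_{k+1}\|=\|C_k\|\le K\|s_k\|=K\delta_{k+1}/\alpha_1$ after a rejection. At the start and after an acceptance, the radius is at least $\delta_{min}$. This proves the first inequality in (3.3). The other two follow from (2.2) and (2.4).

Finally, Young's inequality and (3.3) bound the middle term on the right of (3.5), including its constant, by

$$\tfrac12(1-\eta_1)pred_k+K\rho_k\|s_k\|^4.$$

This gives (3.4). □

**Lemma 3.2.** *The set $\mathcal S$ is infinite.*

*Proof.* Otherwise $x_k$, $g_k$, and $\tau_k$ are eventually constant, and $\delta_k\to0$. By (3.3), $C_k=0$ for large $k$. Hence $\rho_k$ is eventually constant, $pred_k=T_k$, and $\hat g_k=\|g_k\|$.

Now (3.4) gives $T_k=\mathcal O(\delta_k^2)$, so $g_k=0$ by (2.3). Then $\omega_k\to0$ by (3.1), and (3.4) improves to $T_k=o(\delta_k^2)$. Thus $\tau_k=0$, and the algorithm would have stopped. □

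The iterations therefore split into finite *blocks*, each consisting of zero or more rejections followed by one acceptance. Within a block, $x_k$, $C_k$, $g_k$, and $\tau_k$ do not change. The first radius in each block is at least $\delta_{min}$.

Next we show that all the penalty increases together add only a finite amount to the merit function. For an earlier analysis that treats an unbounded penalty parameter, see Powell and Yuan [21].

**Lemma 3.3.** *There is $A>0$ such that the sequence*

$$E_k=L(x_k,\lambda_k;\rho_k)+A^2/\rho_k$$

*is nonincreasing and satisfies $E_k-E_{k+1}\ge\eta_1pred_k$ for $k\in\mathcal S$. Moreover,*

$$\sum_{k\in\mathcal S}pred_k<\infty,\qquad \rho_k\|C_k\|^2\to0, \tag{3.6}$$

*and $f_k$ converges to some $f_*$. If $\rho_k\to\infty$, then $E_k\to f_*$.*

*Proof.* If $\rho_k>\rho_{k-1}$, then Step 2.3, $T_k\ge0$, (3.2), and (3.3) give

$$\rho_k\|C_k\|\le2\kappa_5\bar\omega/\kappa_6+\bar\rho\sup_j\|C_j\|=:A.$$

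Consequently, for every $k$,

$$(\rho_k-\rho_{k-1})\|C_k\|^2\le A^2\,\frac{\rho_k-\rho_{k-1}}{\rho_k^2}\le\frac{A^2}{\rho_{k-1}}-\frac{A^2}{\rho_k}.$$

It follows that $E_{k+1}\le L(x_{k+1},\lambda_{k+1};\rho_k)+A^2/\rho_k$, which proves the assertions on the decrease of $E_k$. Since $E_k$ is bounded below, the series in (3.6) converges.

Let $k'\in\mathcal S$ be the last index of the block containing $k$. Then

$$\rho_k\|C_k\|^2\le\rho_{k'}\|C_{k'}\|^2\le2\,pred_{k'}/\kappa_6\to0.$$

Hence $E_k-f_k-A^2/\rho_k\to0$. Both $E_k$ and $1/\rho_k$ converge, and the remaining claims follow. □

The next lemmas establish the following three properties at late iterations that are not nearly optimal:

$$\rho_k=\rho_{k-1},\qquad pred_k\ge\tfrac12(T_k+\rho_kD_k),\qquad\rho_k\delta_k^2\ge c_\epsilon. \tag{3.7}$$

By Step 2.3, the first two hold whenever

$$N_k\le\tfrac12(T_k+\rho_{k-1}D_k). \tag{3.8}$$

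**Lemma 3.4.** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that (3.7) holds for all sufficiently large $k$ with $\|g_k\|\ge\epsilon$.*

*Proof.* Since $C_k\to0$, we have $\hat g_k\ge\epsilon/2$ at these iterations. By (2.3) and $\delta_k\le\delta_{max}$, there is $a>0$, depending on $\epsilon$, such that

$$T_k\ge a\delta_k. \tag{3.9}$$

Let $t_0>0$ solve $\kappa_7(\bar\omega+t_0^2)t_0=a/(2\kappa_0)$, and put $c_\epsilon=\min\{\delta_{min}^2,\alpha_1^2t_0^2\}$. We show by induction, within any sufficiently late block with $\|g_k\|\ge\epsilon$, that $\rho_{k-1}\delta_k^2\ge c_\epsilon$. This is true at the first index of the block.

If it is true at $k$, then (3.2) and (3.6) give

$$N_k\le\kappa_5\bar\omega\,c_\epsilon^{-1/2}\big(\sqrt{\rho_k}\|C_k\|\big)\delta_k\le\tfrac12a\delta_k,$$

provided the block is late enough. Thus (3.8) and (3.7) hold at $k$.

If $s_k$ is rejected, put $t=\sqrt{\rho_k}\|s_k\|\ge\|s_k\|$. From $pred_k\ge a\|s_k\|/(2\kappa_0)$ and (3.4), we get $a/(2\kappa_0)\le\kappa_7(\bar\omega+t^2)t$. Hence $t\ge t_0$ and $\rho_k\delta_{k+1}^2\ge c_\epsilon$. □

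The passage from a subsequence to the whole sequence now follows Thomas [22].

**Lemma 3.5.** $\lim_{k\to\infty}\|g_k\|=0$.

*Proof.* Suppose that $\|g_k\|\ge\epsilon$ for all large $k$. By Lemma 3.4, $\rho_k$ is eventually constant and $\delta_k$ is bounded away from zero. Then (3.7) and (3.9) contradict (3.6). Hence $\liminf\|g_k\|=0$.

Suppose next that $\|g_i\|\ge2\epsilon$ for infinitely many $i$. For a large such $i$, let $l>i$ be the first index with $\|g_l\|<\epsilon$. Lemma 2.1, (3.7), and (3.9) give

$$\epsilon\le\|g_i-g_l\|\le K\sum_{k\in\mathcal S,\ i\le k<l}\delta_k\le K\sum_{k\in\mathcal S,\ k\ge i}pred_k.$$

The right side tends to zero as $i\to\infty$, a contradiction. □

The following lemma is where (2.5) takes the place of (1.3).

**Lemma 3.6.** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that (3.7) holds for all sufficiently large $k$ with $\tau_k\ge\epsilon$.*

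*Proof.* At these iterations $T_k\ge a\delta_k^2$, where $a=\kappa_3\epsilon$. Define

$$b=\frac a{4\kappa_7\kappa_0^2},\qquad c_*=\alpha_1^2b,\qquad\hat\omega=\min\Big\{b,\frac{\sqrt{a\kappa_6c_*}}{\kappa_5}\Big\}.$$

By (3.1), (3.6), and Lemma 3.5, there are $\hat\delta>0$ and $\hat k$ such that $\omega_k\le\hat\omega$ whenever $k\ge\hat k$ and $\delta_k\le\hat\delta$. Put

$$d=\min\Big\{\delta_{min},\ \hat\delta,\ \alpha_1\hat\delta\sqrt{\frac a{2\kappa_7(\bar\omega+b)}}\Big\}.$$

Increase $\hat k$ so that $\kappa_5\bar\omega\|C_k\|\le ad^2/2$ for $k\ge\hat k$.

Consider a block that starts after $\hat k$ and has $\tau_k\ge\epsilon$. We prove by induction that, throughout the block,

$$\delta_k\ge d\qquad\text{or}\qquad\rho_{k-1}\delta_k^2\ge c_*. \tag{3.10}$$

The first index satisfies $\delta_k\ge d$. Assume (3.10) at $k$.

*Case I: $\delta_k\ge d$.* Then $N_k\le ad^2/2\le T_k/2$ by (3.2).

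*Case II: $\delta_k<d$.* Then $\omega_k\le\hat\omega$ and $\rho_{k-1}\delta_k^2\ge c_*$. The arithmetic–geometric mean inequality gives

$$\tfrac12(T_k+\rho_{k-1}D_k)\ge\tfrac12\big(a\delta_k^2+\kappa_6\rho_{k-1}\|C_k\|^2\big)\ge\sqrt{a\kappa_6c_*}\,\|C_k\|\ge N_k.$$

In both cases (3.8) holds. Hence (3.7) holds at $k$ with $c_\epsilon=\min\{d^2,c_*\}$.

Suppose now that $s_k$ is rejected. By (3.4),

$$\tfrac12a\delta_k^2\le\kappa_7\big(\omega_k+\rho_k\|s_k\|^2\big)\|s_k\|^2. \tag{3.11}$$

Since $\|s_k\|\le\kappa_0\delta_k$, this implies $\omega_k+\rho_k\|s_k\|^2\ge2b$. If $\rho_k\|s_k\|^2\ge b$, then $\rho_k\delta_{k+1}^2\ge c_*$. Otherwise $\omega_k>b\ge\hat\omega$, so $\delta_k>\hat\delta$. In that case (3.11) gives

$$\|s_k\|^2\ge\frac{a\hat\delta^2}{2\kappa_7(\bar\omega+b)},$$

and $\delta_{k+1}\ge d$. Thus (3.10) holds at $k+1$. □

We can now state the first convergence result.

**Theorem 3.1.** *Let A.1–A.5 and (2.5) hold. Then $\{f_k\}$ converges, and*

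$$\lim_{k\to\infty}\big(\|g_k\|+\|C_k\|\big)=0,\qquad\liminf_{k\to\infty}\tau_k=0.$$

*If $\{\rho_k\}$ is bounded, then $\tau_k\to0$.*

*Proof.* Only the statements about $\tau_k$ remain to be proved. Suppose that $\{\rho_k\}$ is bounded and that $\tau_k\ge\epsilon$ infinitely often. Then $\tau_k\ge\epsilon$ for infinitely many $k\in\mathcal S$. For large such $k$, Lemma 3.6 gives

$$pred_k\ge\frac{\kappa_3\epsilon c_\epsilon}{2\sup_j\rho_j},$$

contrary to (3.6).

If $\liminf\tau_k>0$, then Lemma 3.6 shows that $\rho_k$ is eventually constant. The preceding argument again gives a contradiction. □

Theorem 3.1 implies (1.2) for the algorithm of [9]. Indeed, $\|W_k^T\nabla_x\ell_k\|\le\|W_k\|\|g_k\|$, and $\{W_k\}$ is bounded there. The optimality conditions of the tangential subproblem give

$$\tau_k\le\gamma_k\le\tau_k+\frac{\|P_k\nabla q_k(s_k^{\mathsf n})\|}{(1-r)\delta_k}.$$

The quotient tends to zero along the first indices of the blocks.

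To treat individual limit points, we use the following property. We say that the *Kurdyka–Łojasiewicz (KL) inequality* holds at a feasible point $x_*$ if there is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$, with $\int_0^1dt/\psi(t)<\infty$, such that

$$\|g(x)\|\ge\psi\big(f(x)-f(x_*)\big)\quad\text{for all feasible $x$ near $x_*$ with }f(x)>f(x_*). \tag{3.12}$$

This is a property of the problem alone. It involves neither the merit function nor the multipliers.

By Lemma 2.1 and the constant rank theorem, the feasible set near $x_*$ is a $C^2$ manifold, and $g$ is the gradient of the restriction of $f$ to it. If the data are analytic, the manifold has an analytic chart. The Łojasiewicz gradient inequality [17] then gives (3.12) with $\psi(t)=ct^\theta$ for some $\theta\in(0,1)$. If the data are semialgebraic, or definable in an o-minimal structure, Kurdyka's theorem [16] gives (3.12) in the same way; see also [3].

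**Theorem 3.2.** *Let A.1–A.6 hold, and let $X$ be the set of limit points of $\{x_k\}$.*

1. *Every point of $X$ is stationary, and $f$ is constant on $X$.*
2. *Every connected component of $X$ contains a second-order point.*
3. *Every $x_*\in X$ at which the KL inequality holds is a second-order point.*
4. *Every $x_*\in X$ with $\dim\mathcal N(\nabla C(x_*)^T)\le2$ is a second-order point.*

*In particular, all limit points are second-order points if $f$ and $C$ are analytic, or are definable in an o-minimal structure. Neither (1.3) nor boundedness of $\{\rho_k\}$ is assumed.*

*Proof.* By Lemma 2.2, all the preceding results apply. Part 1 follows from Theorem 3.1 and continuity. Define

$$\tau(x)=\max\big\{0,-\lambda_{\min}\big(P(x)\nabla^2_{xx}\ell(x,\lambda(x))P(x)\big)\big\}.$$

This function is continuous, and $\tau_k-\tau(x_k)\to0$ by A.5 and A.6. A point of $X$ with $\tau(x)=0$ is a second-order point.

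*Part 2.* The set $X$ is compact, and $\operatorname{dist}(x_k,X)\to0$. Suppose that $\tau$ is positive on a component of $X$. Then $\tau>2\epsilon$ on that component for some $\epsilon>0$.

A component of a compact metric space is the intersection of the open-and-closed sets that contain it. Hence the component lies in a set $Y\subset X$, open and closed in $X$, on which $\tau>2\epsilon$. Choose $R>0$ such that $\operatorname{dist}(Y,X\setminus Y)>3R$ and $\tau>2\epsilon$ on

$$V=\{x:\operatorname{dist}(x,Y)<R\}\subset\Omega.$$

The first requirement is void if $Y=X$.

Let $k$ be large and $x_k\in V$. Then $\tau_k\ge\epsilon$. If $k\in\mathcal S$, Lemma 3.6 gives $\kappa_3\epsilon\delta_k^2\le2\,pred_k$, so $\|s_k\|<R$ by (3.6). Whether or not the step is accepted, it follows that $\operatorname{dist}(x_{k+1},X\setminus Y)>R$. Since $\operatorname{dist}(x_{k+1},X)<R$, we have $x_{k+1}\in V$.

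The iterates visit $V$ infinitely often, so they eventually stay there. This contradicts $\liminf\tau_k=0$.

*Part 3.* Suppose that $\tau(x_*)>2\epsilon>0$. Then $\tau_k\not\to0$, so $\rho_k\to\infty$ by Theorem 3.1. By Lemmas 3.2 and 3.3, the numbers $e_k=E_k-f(x_*)$ are positive, nonincreasing, and tend to zero.

Choose a small ball $B\subset\Omega$ of radius $R$ about $x_*$ on which $\tau>2\epsilon$. By the constant rank theorem, we may assume that each $x\in B$ has a feasible point $\bar x$ with $\|x-\bar x\|\le K\|C(x)\|$. We may also assume that $x$ and $\bar x$ lie in a ball on which (3.12) is valid and $f$ and $g$ are Lipschitz.

Let $k\in\mathcal S$ be large with $x_k\in B$, and put

$$h_k=\|g_k\|+\delta_k+\sqrt{\rho_k}\|C_k\|.$$

Since $\tau_k\ge\epsilon$, condition (2.3) gives $T_k\ge c\delta_k(\hat g_k+\delta_k)$, as one sees by separating the cases $\hat g_k\ge\delta_k$ and $\hat g_k<\delta_k$. We also have

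$$\|g_k\|\le\hat g_k+\kappa_4\sqrt{\rho_k}\|C_k\|,\qquad 2\delta_k\sqrt{\rho_k}\|C_k\|\le\delta_k^2+\rho_k\|C_k\|^2.$$

Lemma 3.6 and (3.3) therefore yield

$$pred_k\ge c\,\delta_kh_k. \tag{3.13}$$

Lemma 3.6 also gives $1/\rho_k\le\delta_k^2/c_\epsilon$. Hence $\|C_k\|\le\rho_k\|C_k\|^2+1/\rho_k\le Kh_k^2$, and

$$e_k\le f(\bar x_k)-f(x_*)+K\|C_k\|+\rho_k\|C_k\|^2+\frac{A^2}{\rho_k}\le f(\bar x_k)-f(x_*)+Kh_k^2.$$

If $f(\bar x_k)-f(x_*)\ge e_k/2$, then (3.12) gives $\psi(e_k/2)\le\|g(\bar x_k)\|\le Kh_k$. Otherwise $e_k/2\le Kh_k^2$. In both cases

$$h_k\ge c\,\Psi(e_k),\qquad\text{where }\Psi(t)=\min\{\psi(t/2),\sqrt t\}.$$

The function $\Psi$ is nondecreasing, and $1/\Psi$ is integrable near zero. By (3.13) and Lemma 3.3,

$$\|x_{k+1}-x_k\|\le K\,\frac{e_k-e_{k+1}}{\Psi(e_k)}\le K\int_{e_{k+1}}^{e_k}\frac{dt}{\Psi(t)}. \tag{3.14}$$

This is trivially true for rejected steps as well.

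Choose a large $i$ such that $\|x_i-x_*\|<R/2$ and $K\int_0^{e_i}dt/\Psi(t)<R/2$. Summing (3.14) shows inductively that $x_k\in B$ for all $k\ge i$. This again contradicts $\liminf\tau_k=0$.

*Part 4.* Inequality (3.12) is vacuous at a local maximizer of $f$ on the feasible set. By the proof of Part 3, $\tau$ therefore vanishes at any such point of $X$. Note also that, at a stationary point, the Hessian of $f$ in a chart of the feasible manifold represents the restriction of $\nabla^2_{xx}\ell$ to the null space.

Suppose that $\tau(x_*)>0$. In dimension one, $x_*$ is then a local maximizer, which is impossible.

In dimension two, choose a chart $\phi(t,z)$ about $x_*$, defined on an open rectangle, such that $G=f\circ\phi$ satisfies $G_{zz}<0$. By the implicit function theorem, we may shrink the rectangle so that each $G(t,\cdot)$ has a unique critical point $\zeta(t)$. This point maximizes $G(t,\cdot)$.

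By the proof of Part 2, the component of $X$ containing $x_*$ has more than one point. A compact connected metric space with more than one point contains arbitrarily small compact connected sets, also with more than one point, through each of its points [19, Chapter V]. Take such a set through $x_*$ inside the chart.

By Part 1, this set has the form $\{\phi(t,\zeta(t)):t\in I\}$ for a nondegenerate interval $I$, and $G(t,\zeta(t))=f(x_*)$ on $I$. For $t$ in the interior of $I$, the point $\phi(t,\zeta(t))\in X$ is thus a local maximizer of $f$ on the feasible set. But $\tau>0$ there, since $G_{zz}<0$. This contradiction completes the proof. □

## 4. Examples.

### 4.1. Admissible multipliers and growth of the penalty parameter.

The least-squares multiplier $\lambda(x)=-\nabla C(x)^\dagger\nabla f(x)$ has the properties required of the map in A.6. So does the adjoint multiplier $\lambda(x)=-C_y(x)^{-T}\nabla_yf(x)$, when $x=(y,u)$ and $C_y$ is invertible.

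In [9, Section 4], each of these is paired with quasi-normal components chosen so that $\nabla_x\ell_k^Ts_k^{\mathsf n}=0$. Theorem 3.2 allows either multiplier with any component satisfying (2.1) and (2.2). It also allows multiplier errors that tend to zero arbitrarily slowly.

The penalty parameter can be unbounded even for polynomial data. Take $f(u,w)=u^2$, $C(u,w)=w$, and $\lambda(u,w)=-\sqrt{|w|}$. Start at $(0,1)$ and use exact Hessians, $s_k^{\mathsf n}=(0,-w_k/2)$, and $s_k^{\mathsf t}=0$. The models are exact, so all steps are accepted. Here $T_k=0$, $N_k\ge w_k^{3/2}/2$, and $D_k=3w_k^2/4$. Hence (2.4) forces $\rho_k\ge\frac43w_k^{-1/2}\to\infty$.

### 4.2. A strict saddle as a limit point.

We now show that the KL hypothesis cannot be deleted from Part 3 of Theorem 3.2, and that the dimension in Part 4 cannot be increased. Like the smooth counterexample to convergence in [1], the construction uses a function that is flat on the limit set.

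**Theorem 4.1.** *There are $C^\infty$ functions $f,C:\mathbb R^4\to\mathbb R$ and a run of the algorithm of [9] with the following properties.*

1. *The run satisfies A.1–A.6 and all the hypotheses of [9, Theorems 3.1 and 3.2], including (1.3). It uses exact Hessians, adjoint multipliers, and exact solutions of the tangential subproblems.*
2. *The origin is a limit point and a strict saddle, and $\limsup_k\gamma_k\ge\limsup_k\tau_k\ge2$.*

*Proof.* The run consists of cycles. Each cycle starts near the origin and follows a ridge until the negative curvature disappears. It then returns by one long step, which raises the penalty parameter so much that every attempt to leave the next ridge is rejected.

Take $\alpha_1=r=\frac12$, $\bar\rho=1$, $\delta_{min}=4$, $\delta_0=\delta_{max}=8$, and any $\eta_1\in(0,1)$. Let $a:\mathbb R\to[0,1]$ be smooth, with $a=1$ on $(-\infty,0]$ and $a=0$ on $[1,\infty)$. Put $b(u)=a(u-3)$. For $j\ge1$, put $\epsilon_j=16^{-j^2}$ and $v_j=2^{-j}$.

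*The paths.* Define the $j$th path on the real line as follows. Start at $u=0$. Move from $u$ to $u+\delta$, where $\delta$ is the largest member of $\{4,2,1,\frac12,\dots\}$ with $2a(u)\delta\le\epsilon_j$. Stop after the first move of length 4.

Every move has length at least $\epsilon_j/4$, and moves shorter than 4 start in $[0,1)$. Thus the path is finite, and all its points except the last lie in $[0,3)$. The first move is shorter than 4, so the last point $u_j$ lies in $(4,7)$.

Consider the pairs $(u,\delta)$ in which $u$ is a point of this path other than the last, $\delta\in\{8,4,2,\dots\}$, and $2a(u)\delta>\epsilon_j$. They form a finite nonempty set. Let $\theta_j>0$ be the minimum of $\delta^2-\epsilon_j^2/(4a(u)^2)$ over these pairs, and put $R_j=67/\theta_j^2$.

Set $\varrho_1=\max\{1,R_1\}$. Recursively choose $c_j\in(0,\epsilon_j]$ and define $\varrho_{j+1}$ so that

$$\frac2{3c_j}>\max\{\varrho_j,R_{j+1}\},\qquad\varrho_{j+1}=\frac2{3c_j}+1. \tag{4.1}$$

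Finally, put

$$w_j=\tfrac12\sum_{i\ge j}c_i,\qquad p_j=(u_j,v_j),\qquad d_j=(0,v_{j+1})-p_j.$$

*The functions.* Let $\chi$ be smooth, supported in $(\frac34,\frac32)$, and equal to 1 near 1. The functions $\chi_j(v)=\chi(2^jv)$ have disjoint supports. For $x=(u,v,z,w)$ define

$$F(u,v)=\sum_{j\ge1}\chi_j(v)\left[b(u)\,\epsilon_j(8-u)+(1-b(u))\Big(8\epsilon_{j+1}-\frac{c_j\,d_j^T((u,v)-p_j)}{4\|d_j\|^2}\Big)\right],$$

$$C(x)=w+z^2+\sum_{j\ge1}\chi_j(v)\big[(1-b(u))c_j-w_j\big],$$

$$f(x)=F(u,v)-a(u)z^2-b(u)C(x).$$

On compact sets, derivatives of order $l$ of the $j$th terms are $\mathcal O(2^{jl}\epsilon_j)$. Both series therefore define $C^\infty$ functions, which vanish with all their derivatives on $v=0$. Also $|F(u,v_j)|\le1$ for $0\le u\le9$.

Since $\partial C/\partial w=1$, the adjoint multiplier with state variable $w$ is $\lambda(x)=b(u)$. For this choice,

$$L(x,\lambda(x);\rho)=F(u,v)-a(u)z^2+\rho\,C(x)^2. \tag{4.2}$$

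Let $\mathbf e_u,\mathbf e_z,\mathbf e_w$ denote coordinate vectors. At every iterate below, $\nabla C_k=\mathbf e_w$, and we take $s_k^{\mathsf n}=-\frac12C_k\mathbf e_w$. This gives three quarters of the optimal decrease for the linearized constraint. The two components of the step are orthogonal and the reduced gradient is nonzero. Hence the tangential radius in [9] is $(\delta_k^2-\|s_k^{\mathsf n}\|^2)^{1/2}$.

We show by induction that cycle $j$ starts at $(0,v_j,0,w_j)$ with radius 8 and penalty parameter $\varrho_j$. For $j=1$, this is the initialization.

*Motion along the ridge.* At $(u,v_j,0,w_j)$ with $0\le u<3$, we have

$$C=0,\qquad\lambda=1,\qquad\nabla_x\ell=-\epsilon_j\mathbf e_u,\qquad H=-2a(u)\mathbf e_z\mathbf e_z^T.$$

The penalty parameter is unchanged at such a point. The tangential subproblem maximizes $\epsilon_js_u+a(u)s_z^2$ subject to $s_w=0$ and $\|s\|\le\delta$.

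If $2a(u)\delta>\epsilon_j$, its solutions have norm $\delta$ and satisfy

$$s_u=\frac{\epsilon_j}{2a(u)},\qquad s_v=0,\qquad s_z^2=\delta^2-s_u^2\ge\theta_j.$$

At the trial point, $u+s_u<9$ and $C\ge s_z^2$. By (4.2), $ared\le2+64-\varrho_j\theta_j^2<0$. The step is rejected and the radius is halved.

If $2a(u)\delta\le\epsilon_j$, the solution is $\delta\mathbf e_u$. For $\delta\le2$, we have $ared=pred$. The step is accepted, and we reset the radius to 4. For $\delta=4$, the trial point is $(u_j,v_j,0,w_j)$, where $C=c_j$. By (4.1), $\varrho_jc_j^2\le\frac23\epsilon_j$, so

$$ared=\epsilon_j(8-u)-8\epsilon_{j+1}-\varrho_jc_j^2\ge4\epsilon_j=pred.$$

This step is accepted too. Thus the iterates follow the $j$th path.

*The return step.* At $(u_j,v_j,0,w_j)$, choose the radius

$$\delta=\big(\|d_j\|^2+c_j^2/4\big)^{1/2}\in[4,8].$$

Here $\lambda=0$ and $H=0$. The gradient of $f$ lies in the $(u,v)$-plane and equals $-c_jd_j/(4\|d_j\|^2)$. The exact tangential step is therefore $d_j$, and the trial point is $(0,v_{j+1},0,w_{j+1})$. This point is feasible and has multiplier 1. Hence

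$$T=c_j/4,\qquad N=c_j/2,\qquad D=3c_j^2/4.$$

By (4.1), Step 2.3 raises the penalty parameter to $2/(3c_j)+1=\varrho_{j+1}$. The function $F$ equals $8\epsilon_{j+1}$ at both ends of the step. Thus

$$ared=\varrho_{j+1}c_j^2=\tfrac23c_j+c_j^2\ \ge\ \tfrac14c_j+\tfrac34c_j^2=pred.$$

The step is accepted. We set the radius to 8, which completes the induction.

*Verification of the hypotheses.* All iterates and trial points lie in a fixed ball, and we take a larger ball as $\Omega$. The data are smooth and $\partial C/\partial w=1$. Hence the boundedness, rank, and Lipschitz assumptions hold, and there is a smooth null-space basis. The adjoint multiplier satisfies A.6. Condition (1.3) holds because $\nabla_x\ell_k^Ts_k^{\mathsf n}=0$, $b$ is Lipschitz, and $\|s_k\|=\delta_k$.

The starting points of the cycles converge to the origin and have $\tau_k=2$. At the origin, $C=0$ and $\nabla C=\mathbf e_w$, the unique multiplier is 1, and $\nabla^2_{xx}\ell=-2\mathbf e_z\mathbf e_z^T$. The origin is therefore a strict saddle. □

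## 5. Concluding remarks.

Under A.1–A.6, the algorithm of [7, 9] needs no condition linking its multipliers or the term $\nabla_x\ell_k^Ts_k^{\mathsf n}$ to the trust radius. It does not need Lipschitz second derivatives either.

Theorems 3.1 and 3.2 also restrict how a strict saddle can be a limit point. The penalty parameter must diverge, the KL inequality must fail at the saddle, and there must be at least three degrees of freedom. Moreover, the saddle must be joined to a second-order point by a connected set of stationary limit points. Theorem 4.1 shows that this situation occurs for $C^\infty$ data, so the lower limit in (1.2) cannot be replaced by a limit under the hypotheses of [9].
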